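\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Inf}{\operatorname{Inf}}

\title[Nearly optimal vaccination strategies]{Nearly optimal vaccination strategies for the size of an epidemic in a heterogeneous population}
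\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the allocation of a limited quantity of vaccine in a heterogeneous population, when the loss is the endemic prevalence of an SIS epidemic or the final size of an SIR epidemic. We prove that this problem is convex up to a logarithmic factor in the cost.

We deduce a deterministic algorithm whose loss is within any prescribed factor $\beta>1$ of the optimum, up to an error $\theta$, and whose cost is $O(\log(1/\theta))$ times the budget. It runs in time polynomial in the size of the model and the inverse of the budget. It applies to reciprocal kernels, to kernels bounded from below, and to all kernels if there is some importation of cases. The guarantee does not depend on the number of groups or on the reproduction number.

We also prove that it is Unique-Games-hard to gain more than a $\log\log(1/\theta)$ factor. A power of the logarithm remains necessary for positive semi-definite kernels, for which minimizing the effective reproduction number is a convex problem.
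\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Delmas, Dronnier and Zitt \cite{ddz} study the trade-off between the cost of a vaccination campaign and two losses: the effective reproduction number $R_e$ and the proportion $\I$ of infected individuals in the endemic state. They show that Pareto optimal strategies exist for a very general SIS model, and that their outcomes form a continuous curve. The proof is by compactness, and leaves open whether good strategies can be found.

When the doses are too few to reach herd immunity, the loss that matters is $\I$. It is also the less understood of the two, since it is defined by a non-linear equation and is in general neither convex nor concave. The aim of this article is to determine how well its Pareto frontier can be approximated.

\subsection{The size of the epidemic}

The population is a probability space $(\Omega,\mathscr F,\mu)$. Transmission is described by a measurable kernel $\kk\geq0$ and the operator $Kf(x)=\int \kk(x,y)f(y)\,\mu(\rd y)$; we only assume that $K\un$ is finite everywhere. A \emph{strategy} is a measurable function $\eta:\Omega\to[0,1]$, which gives the \textbf{non-vaccinated} proportion of each type. The set of strategies is denoted by $\Delta$.

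Given a level of importation $\eps\geq0$, let $g^\eps_\eta$ be the maximal solution of:
\begin{equation}\label{eq:g}
g=\phi\big(\eps+K(\eta g)\big),\quad\text{with}\quad
\phi(s)=\frac{s}{1+s}\ \text{ (SIS)}\quad\text{or}\quad \phi(s)=1-e^{-s}\ \text{ (SIR)}.
\end{equation}
In the SIS case this is the endemic equilibrium under an external force of infection $\eps$. In the SIR case it is the attack rate when a fraction $1-e^{-\eps}$ of the non-vaccinated is initially infected. \emph{All our results hold in both cases.} The population is \emph{closed} if $\eps=0$. The cost and the loss are:
\[
C(\eta)=\int(1-\eta)\,c_{\rm aff}\,\rd\mu
\quad\text{and}\quad
\loss_\eps(\eta)=\int\omega\,\eta\, g^\eps_\eta\,\rd\mu,
\]
where $c_{\rm aff}$ is a probability density and $\omega:\Omega\to[0,1]$ is a weight, for instance a fatality ratio. The loss $\I$ of \cite{ddz}, with transmission kernel $k$ and recovery rate $\gamma$, is the SIS case with $\eps=0$, $\omega=\un$ and $\kk(x,y)=k(x,y)/\gamma(x)$. For a budget $c\in(0,1]$, we denote by $\loss_{\eps,\star}(c)$ the value of:
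\begin{equation}\label{eq:pb}
\begin{cases}
\textbf{Minimize: }&\loss_\eps(\eta)\\
\textbf{subject to: }&\eta\in\Delta,\ C(\eta)\leq c.
\end{cases}
\end{equation}

\subsection{Literature on minimizing the number of infections}

In deterministic models, Problem~\eqref{eq:pb} has been analyzed for particular structures or regimes; see \cite{duijzer,gavish,almeida}. The closest work is that of Mai, La and Battou \cite{mai}, on an SIS model with external attacks in which an investment $s$ divides the susceptibility by an affine function of $s$. They give convex relaxations, which are exact when infections are costly enough. I know of no approximation guarantee for Problem~\eqref{eq:pb} with a general kernel.

For stochastic epidemics on graphs, it is usual to allow a factor $\alpha$ on the cost and a factor $\beta$ on the loss. When transmission is certain, Hayrapetyan, Kempe, P\'al and Svitkina \cite{hkps} obtain $(\alpha,\beta)=(1/\delta,1/(1-\delta))$. For random transmission, the algorithms of \cite{sambaturu,babay} inflate a fractional solution by the logarithm of the number of transmission paths. This gives $\alpha=O(\log n)$ on graphs with $n$ vertices and polynomially many such paths. On general graphs, both factors in \cite{babay} are $O(n^{2/3})$, for the removal of edges. We use the same inflation, but the number of paths will play no role.

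More is known for the loss $R_e$. It is convex for symmetric positive semi-definite kernels, see \cite{ddz-Re} and the references therein, and approximation algorithms for the spectral radius of a graph are given in \cite{saha}. These results do not control the size of an epidemic which remains supercritical.

\subsection{Main results}

\subsubsection{Convexity up to a logarithm}

Our starting point holds for every kernel and every space $\Omega$.

\begin{theorem}[Mixing strategies]\label{th:convex}
Let $\eps>0$ and $\alpha\geq\Lambda=1+\log(1+1/\eps)$. Let $\bar\eta=\sum_j t_j\eta_j$ be a convex combination of strategies, and set $\zeta=(1-\alpha(1-\bar\eta))_+$. Then we have:
\[
C(\zeta)\leq\alpha\sum_jt_j\,C(\eta_j)
\quad\text{and}\quad
\Big(1-\frac\Lambda\alpha\Big)\loss_\eps(\zeta)\leq\sum_jt_j\,\loss_\eps(\eta_j).
\]
\end{theorem}

It follows from Proposition~\ref{prop:trace}, which says that a strategy can only do better than $\zeta$ by vaccinating along the recent part of the chains of transmission that occur under $\zeta$.

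\subsubsection{Computing the Pareto frontier}

In the algorithmic statements, $\Omega$ is a finite set of groups of positive size and all the data are rational.

\begin{definition}
An \emph{$(\alpha,\beta,\theta)$-approximation} of Problem~\eqref{eq:pb} is a strategy $\eta$, together with a number $\ell$, such that:
\[
C(\eta)\leq\alpha c\quad\text{and}\quad\loss_\eps(\eta)\leq\ell\leq\beta\big(\loss_{\eps,\star}(c)+\theta\big).
\]
\end{definition}

We say that $\kk$ is \emph{reciprocal}, with a given weight $\varrho\geq1$, if $\varrho(x)\kk(x,y)$ is symmetric and integrable and $\bar\varrho=\int\varrho\,\rd\mu$ is finite. In finite dimension, this covers every product of a symmetric contact matrix by a positive susceptibility and a positive infectivity.

\begin{theorem}[Upper bounds]\label{th:algo}
Let $\delta\in(0,1)$. A deterministic algorithm, running in time polynomial in the size of the data, $1/c$ and $1/\delta$, computes an $(\alpha,1/(1-\delta),\theta)$-approximation in each of the following cases.
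\begin{enumerate}[(i)]
\item\label{it:open} The kernel is arbitrary, $\eps\in(0,1]$, $\theta=0$ and $\alpha=(\log(1/\eps)+6)/\delta$.
\item\label{it:rec} The kernel is reciprocal, $\eps=0$, $\theta\in(0,1)$ and $\alpha=(2\log(\bar\varrho/\theta)+7)/\delta$.
\item\label{it:pos} We have $\kk\geq\kappa$ with $\kappa\in(0,1]$, $\eps=0$, $\theta\in(0,1)$ and $\alpha=(3\log(1/(\kappa\theta))+9)/\delta$.
\end{enumerate}
\end{theorem}

These bounds are informative when the vaccine is scarce, that is, when $c<1/\alpha$. They are close to the best possible under the Unique Games Conjecture of Khot \cite{khot}, which is recalled in Section~\ref{sec:ug} and of which a proof is given in the recent preprint \cite{openai}.

\begin{theorem}[Lower bounds]\label{th:hard}
Assume the Unique Games Conjecture. There exists $a_0>0$ such that, for every $\beta\geq1$ and every small enough rational $\theta>0$, computing an $(\alpha,\beta,\theta)$-approximation is NP-hard in each of the following cases. In both, $c_{\rm aff}=\omega=\un$ and the budget depends only on $\theta$.
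\begin{enumerate}[(i)]
\item\label{it:h1} The importation $\eps\in[0,\theta]$ is fixed, $\kk\geq\theta$, $K\un\leq2$, and:
\[
\alpha=a_0\,\frac{\log(1/\theta)}{\log\log(1/\theta)}.
\]
\item\label{it:h2} We have $\eps=0$, the kernel is symmetric and positive semi-definite, and:
\[
\alpha=a_0\,\frac{\sqrt{\log(1/\theta)}}{\log\log(1/\theta)}.
\]
\end{enumerate}
\end{theorem}

Point~\ref{it:h2} separates the two losses of \cite{ddz}. For positive semi-definite kernels, the Pareto frontier of $R_e$ is given by a convex program, whereas that of $\I$ cannot be approximated within any constant factors on the cost and the loss.

\subsubsection{An illustrative example: the asymmetric circle}

Take $n$ groups of equal size on a circle, each infecting only the next one, as in \cite[Section~2.3]{ddz-reg}: $Kf(i)=af(i-1)$. Let $\omega=\un$, let $\alpha$ be a large integer, and choose $n=\alpha^2$ and $1/a=1-(\alpha+1)/n$. The strategy $\eta_j$ which vaccinates exactly the group $j$ breaks the circle, so that $\loss_\eps(\eta_j)\leq\eps na^n=O(\eps\alpha^2e^\alpha)$.

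For the uniform combination of the $\eta_j$, we get $\zeta=1-\alpha/n$. The constant $1-1/(a\zeta)$ is a subsolution of \eqref{eq:g}, hence $\loss_\eps(\zeta)\geq1/n$ by Lemma~\ref{lem:comp} below. The ratio $\loss_\eps(\eta_j)/\loss_\eps(\zeta)$ thus goes to $0$ if $\alpha\sim s\log(1/\eps)$ with $s<1$. The constant $\Lambda$ in Theorem~\ref{th:convex} is therefore asymptotically sharp.

\subsection{Structure of the paper}

Section~\ref{sec:trace} is set in a general feature space. It contains the proof of Theorem~\ref{th:convex} and the comparison between open and closed populations. Theorem~\ref{th:algo} is proved in Section~\ref{sec:algo} and Theorem~\ref{th:hard} in Section~\ref{sec:hard}, which ends with a summary.

\section{Chains of transmission and convexity of the loss}\label{sec:trace}

\subsection{The setting}

Both functions $\phi$ are increasing and concave, and they satisfy:
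\begin{equation}\label{eq:phi}
\frac s{1+s}\leq\phi(s)\leq\min(s,1)\quad\text{and}\quad\phi(ts)\geq t\phi(s)\quad\text{for }s\geq0,\ t\in[0,1].
\end{equation}
Write $\Phi_\eta(v)=\phi(\eps+K(\eta v))$. The iterates $\Phi_\eta^n(\un)$ decrease, and by dominated convergence their limit solves \eqref{eq:g}; this limit is $g_\eta^\eps$. A bounded function $v\geq0$ is a \emph{subsolution} for $\eta$ if $v\leq\Phi_\eta(v)$, and a \emph{supersolution} if $v\geq\Phi_\eta(v)$.

\begin{lemma}[Comparison]\label{lem:comp}
\leavevmode
\begin{enumerate}[(i)]
\item\label{it:sub} Every subsolution is at most $g^\eps_\eta$.
\item\label{it:mon} The function $g^\eps_\eta$ is non-decreasing in $\eta$ and $\eps$, and converges to $g^0_\eta$ as $\eps\to0$.
\item\label{it:sup} If $\Omega$ is finite and $\eps>0$, every supersolution is at least $g^\eps_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subsolution is at most $\un$, hence at most $\Phi^n_\eta(\un)$ for all $n$. This gives \ref{it:sub} and the monotonicity in \ref{it:mon}. The limit as $\eps\to0$ is a solution for $\eps=0$ which dominates $g^0_\eta$, so it equals $g^0_\eta$. For \ref{it:sup}, a supersolution $v$ is positive. If $t=\max g^\eps_\eta/v$ were larger than $1$, we would get everywhere $g^\eps_\eta\leq\phi(\eps+tK(\eta v))<\phi(t\eps+tK(\eta v))\leq tv$, which is absurd.
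\end{proof}

\subsection{Tracing an infection backwards}

Let $\eps>0$ and $\Lambda\geq1+\log(1+1/\eps)$. Fix a reference strategy $\zeta$ and a subsolution $v$ for $\zeta$ such that $J=\int\omega\zeta v\,\rd\mu$ is positive. The main example is $v=g^\eps_\zeta$, for which $J=\loss_\eps(\zeta)$. Set $\lambda=\eps+K(\zeta v)$.

We pick a case at random, then its infector, and so on. Formally, $(X_t)$ is the Markov chain with initial distribution $J^{-1}\omega\zeta v\,\rd\mu$ and transitions:
\[
\frac{\kk(x,y)\,\zeta(y)v(y)}{\lambda(x)}\,\mu(\rd y).
\]
With the remaining probability $\eps/\lambda(x)$, the case was imported and the chain ends at $x$. We also end the chain at the first time $t$ such that:
\[
S_t=\sum_{s=0}^t\big(1-\zeta(X_s)\big)\geq\Lambda-1.
\]
Let $\tau\leq\infty$ be the last index of the chain. The \emph{tracing measure} is $m=\E\sum_{t=0}^\tau\delta_{X_t}$. By construction:
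\begin{equation}\label{eq:m}
m(\zeta=0)=0\quad\text{and}\quad\int(1-\zeta)\,\rd m\leq\Lambda.
\end{equation}
Backward exploration is a familiar tool in contact tracing \cite{kojaku} and in influence maximization \cite{bbcl}. What matters here is the stopping rule. Once the chain has met enough vaccine, the protection given by $\zeta$ along it makes up for the whole range between the importation level and full infection.

\begin{proposition}[Tracing inequality]\label{prop:trace}
For every strategy $\eta$, we have:
\begin{equation}\label{eq:trace}
\loss_\eps(\eta)\geq J\;\E\Big[\prod_{t=0}^\tau\eta(X_t)\Big]\geq J\Big(1-\int(1-\eta)\,\rd m\Big).
\end{equation}
\end{proposition}

\begin{proof}
For $x\in\Omega$ and $b\geq0$, define $\psi_n(x,b)\in[0,1]$ as follows. It equals $1$ if $n=0$ or $b\geq\Lambda-1$, and otherwise:
\[
\lambda(x)\,\psi_{n}(x,b)=\eps+\int\kk(x,y)\,\zeta(y)v(y)\,\eta(y)\,\psi_{n-1}\big(y,b+1-\zeta(y)\big)\,\mu(\rd y).
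\]
By the Markov property, $\psi_n(x,1-\zeta(x))$ is the expectation of $\prod_{t=1}^{\tau\wedge n}\eta(X_t)$ given $X_0=x$. Set $g_n=\Phi_\eta^n(\un)$. We prove by induction that:
\begin{equation}\label{eq:ind}
g_n(x)\geq e^{-b}\,v(x)\,\psi_n(x,b)\quad\text{for all }x\in\Omega\text{ and }b\geq0.
\end{equation}
This is clear for $n=0$. It is also clear for $b\geq\Lambda-1$, as then $e^{-b}\leq\eps/(1+\eps)\leq\phi(\eps)\leq g_n$. In the remaining case, we use \eqref{eq:ind} for $n-1$ at the point $(y,b+1-\zeta(y))$. Since $e^{\zeta-1}\geq\zeta$ and $\eps\geq e^{-b}\eps$, we get:
\[
\eps+K(\eta g_{n-1})(x)\geq e^{-b}\psi_n(x,b)\,\lambda(x).
\]
By \eqref{eq:phi}, this gives $g_n(x)\geq e^{-b}\psi_n(x,b)\,\phi(\lambda(x))$, and \eqref{eq:ind} follows as $\phi(\lambda)\geq v$.

Take now $b=1-\zeta(x)$ in \eqref{eq:ind}, use $e^{\zeta-1}\geq\zeta$ again, and integrate against $\omega\eta\,\rd\mu$:
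\[
\int\omega\eta g_n\,\rd\mu\geq J\;\E\Big[\prod_{t=0}^{\tau\wedge n}\eta(X_t)\Big].
\]
Letting $n\to\infty$ gives the first inequality. The second follows from $\prod_t\eta(X_t)\geq1-\sum_t(1-\eta(X_t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
The bound on the cost follows from $1-\zeta\leq\alpha(1-\bar\eta)$. For the loss, we may assume $\loss_\eps(\zeta)>0$ and take $v=g^\eps_\zeta$. On $\{\zeta>0\}$ we have $1-\zeta=\alpha(1-\bar\eta)$, so \eqref{eq:m} gives $\int(1-\bar\eta)\,\rd m\leq\Lambda/\alpha$. It remains to average \eqref{eq:trace} over the $\eta_j$.
\end{proof}

\subsection{On closed populations}

A small importation may have a large effect on the loss, as on the asymmetric circle. The next result rules this out for two classes of kernels.

\begin{proposition}[Effect of the importation]\label{prop:closed}
Let $\theta\in(0,1)$. We have $\loss_0\leq\loss_\eps\leq\loss_0+\theta$ on $\Delta$ in each of the following cases.
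\begin{enumerate}[(i)]
\item\label{it:c1} The kernel is reciprocal and $\eps=\theta^2/(2\bar\varrho^2)$.
\item\label{it:c2} We have $\kk\geq\kappa$ with $\kappa\in(0,1]$, and $\eps=\kappa^2\theta^3/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:comp}. The function $\chi(s)=\phi^{-1}(s)/s$ is equal to $\sum_{j\geq0}s^j$ or to $\sum_{j\geq0}s^j/(j+1)$, so $\chi'\geq1/2$ on $(0,1)$. Fix $\eta$ and set $g=g^\eps_\eta$, so that $g\chi(g)=\eps+K(\eta g)$.

We prove \ref{it:c1}. Let $0<\eps'<\eps$, $g'=g_\eta^{\eps'}$ and $f=g-g'\in[0,g]$. Subtracting the two equations gives:
\begin{equation}\label{eq:diff}
\eps+K(\eta f)\geq f\chi(g')+g\big(\chi(g)-\chi(g')\big)\geq f\chi(g')+f^2/2.
\end{equation}
Let $\rd\nu=\varrho\eta\,\rd\mu$. Using $2f(x)f(y)\leq f(x)^2g'(y)/g'(x)+f(y)^2g'(x)/g'(y)$ and the symmetry of $\varrho(x)\kk(x,y)$, we get:
\[
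\int fK(\eta f)\,\rd\nu\leq\int f^2\,\frac{K(\eta g')}{g'}\,\rd\nu\leq\int f^2\chi(g')\,\rd\nu.
\]
These integrals are finite since $\chi(g')\leq(\eps'+K\un)/\phi(\eps')$. Integrating \eqref{eq:diff} against $f\,\rd\nu$ thus yields $\int f^3\,\rd\nu\leq2\eps\int f\,\rd\nu$. By H\"older's inequality, $(\int f\,\rd\nu)^3\leq\bar\varrho^2\int f^3\,\rd\nu$. Hence $\loss_\eps(\eta)-\loss_{\eps'}(\eta)\leq\int f\,\rd\nu\leq\bar\varrho\sqrt{2\eps}=\theta$, and we let $\eps'$ go to $0$.

We prove \ref{it:c2}. There is nothing to prove if $\int\eta g\,\rd\mu\leq\theta$. Otherwise $g\geq\phi(\kappa\theta)\geq\kappa\theta/2$, so $\theta g^2/2\geq\eps$. The function $v=(1-\theta)g$ then satisfies:
\[
v\chi(v)\leq(1-\theta)\big(g\chi(g)-\theta g^2/2\big)\leq K(\eta v).
\]
It is a subsolution for the closed population, whence $g-g^0_\eta\leq g-v\leq\theta$.
\end{proof}

\section{Computing nearly optimal strategies}\label{sec:algo}

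\subsection{The algorithm}

Let $\Omega$ have $n$ elements and let $\eps\in(0,1]$. The algorithm repeatedly moves doses towards the groups met when tracing infections backwards. It is an instance of the relaxation method for linear inequalities \cite{agmon}, the inequalities being supplied by \eqref{eq:trace}.

Choose an integer $\Lambda$ between $1+\log(1+1/\eps)$ and $3+\log(1/\eps)$, and set:
\[
\alpha_0=\Big\lceil\frac{\Lambda+1}\delta\Big\rceil,\quad r=\frac1{\lceil3/c\rceil},\quad H=\frac\Lambda r\quad\text{and}\quad q=4n\alpha_0^2H^2.
\]
Let $\mathcal Z=\{z\in[0,1]^\Omega:\ C(\un-z)\leq c\}$ be the set of admissible coverages. Starting from $z=0$, repeat the following round $q$ times.
\begin{enumerate}[(1)]
\item Set $\zeta=(1-r-\alpha_0z)_+$ and compute $v$ such that $(1-r)^2\Phi_\zeta(v)\leq v\leq\Phi_\zeta(v)$.
\item Record the strategy $\eta=(1-r)^2\zeta$ and the number $J=\int\omega\zeta v\,\rd\mu$. Stop if $J=0$.
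\item Compute the tracing measure $m$ of $(\zeta,v)$, seen as a vector of $\mathbb R^\Omega$. Replace $z$ by the Euclidean projection of $z+m/(\alpha_0H^2)$ on $\mathcal Z$, with its coordinates rounded down to multiples of $1/q$.
\end{enumerate}
The output $(\eta,\ell)$ is the recorded pair $(\eta,J)$ with the smallest $J$.

\subsection{Proof of Theorem~\ref{th:algo}}

Points~\ref{it:rec} and~\ref{it:pos} follow from Point~\ref{it:open}, applied with the value of $\eps$ given in Proposition~\ref{prop:closed}. We prove Point~\ref{it:open}.

\emph{The recorded pairs.} The vector $z$ stays in $\mathcal Z$, and $1-\eta\leq3r+\alpha_0z$. Thus $C(\eta)\leq(\alpha_0+1)c$, where $\alpha_0+1\leq(\Lambda+3)/\delta\leq\alpha$. Moreover $(1-r)^{-2}v$ is a supersolution for $\eta$, so $\loss_\eps(\eta)\leq J$ by Lemma~\ref{lem:comp}~\ref{it:sup}.

\emph{One of them is good.} Fix $z^*\in\mathcal Z$ and suppose that $(1-\delta)J>\loss_\eps(\un-z^*)$ in every round. Then \eqref{eq:trace} gives $m\cdot z^*>\delta$. On the other hand, \eqref{eq:m} reads $r\,m(\Omega)+\alpha_0\,m\cdot z\leq\Lambda$. With $|\cdot|$ the Euclidean norm, we deduce:
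\[
|m|\leq H\quad\text{and}\quad m\cdot(z^*-z)\geq\delta-\frac\Lambda{\alpha_0}\geq\frac1{\alpha_0}.
\]
Adding $m/(\alpha_0H^2)$ to $z$ therefore decreases $|z-z^*|^2$ by at least $1/(\alpha_0H)^2=4n/q$. The projection does not increase this quantity, and the rounding increases it by at most $2n/q$. After $q$ rounds it has decreased by at least $2n$, although it was at most $n$ initially. This contradiction proves that $(1-\delta)\ell\leq\loss_{\eps,\star}(c)$.

\emph{Running time.} To compute $v$, start from the subsolution $v=\eps/(1+\eps)$. For each $x$, compute a rational number $\tilde\Phi(x)$ between $(1-r)\Phi_\zeta(v)(x)$ and $\Phi_\zeta(v)(x)$. If $v(x)\leq(1-r)\tilde\Phi(x)$ for some $x$, divide $v(x)$ by $1-r$ and repeat. The function $v$ remains a subsolution, hence at most $1$, so each coordinate is updated at most $H$ times. At the end, $v$ satisfies the required bounds.

The pair $(X_t,S_t)$ is a Markov chain which makes at most $H$ steps, and $S_t$ is a multiple of $r/q$ in $[0,\Lambda]$. So $m$ is computed exactly by propagating its distribution. Finally, projecting on the intersection of a cube and a half-space amounts to solving a piecewise linear equation in one Lagrange multiplier. Thanks to the rounding of $z$, all the numbers have polynomial length. \qed

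\begin{remark}[Doses delivered in batches]
Pareto optimal strategies need not be nested \cite{ddz-reg}, but nearly optimal ones can be chosen so, by the usual doubling argument. Let $\eta_j$ be the output for the budget $2^{-j}$, $0\leq j\leq j_0$. The strategies $\min_{i\geq j}\eta_i$ are nested, and for every $c\geq2^{-j_0}$ one of them is a $(4\alpha,1/(1-\delta),\theta)$-approximation.
\end{remark}

\section{On the hardness of the problem}\label{sec:hard}

On the asymmetric circle, vaccinating one group is much better than vaccinating uniformly. We hide such a circle in one coordinate of a product space, and prove that a strategy which does not single out a coordinate gains little on the uniform one.

The passage to Unique Games follows \cite{kkmo}. Products of circles appear in \cite{svensson}, directed jumps at all scales in \cite{cmm,gmr}, and layers joined by long edges in \cite{lee}. These works concern combinatorial cut and ordering problems. We need in addition a lower bound on the amount of infection that survives, and it is provided by Lemma~\ref{lem:flow}.

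\subsection{A circle with long jumps}

Let $N\geq3$ be an integer, and set:
\[
h=\lceil1+\log N\rceil\quad\text{and}\quad p=\frac1{4h+6}.
\]
The Sibuya distribution $(\nu_j,\,j\geq1)$ is defined by $\sum_j\nu_jz^j=1-(1-z)^{1-1/h}$; its use to build sectorial Markov operators is classical \cite{dungey}. Its tails $\bar\nu_j=\sum_{i\geq j}\nu_i$ satisfy $\sum_j\bar\nu_jz^{j-1}=(1-z)^{-1/h}$, so that:
\[
\Gamma=\sum_{j=1}^N\bar\nu_j=\prod_{i=1}^{N-1}\Big(1+\frac1{hi}\Big)\leq e.
\]
Write $[N]=\{1,\dots,N\}$ and $\Sigma=[N]\cup\{\star_1,\star_2\}$. Let $Q$ be the Markov matrix on $\Sigma$ whose non-zero entries are, for $x,y\in[N]$:
\[
Q(x,y)=\nu_{y-x}\ \text{ if }x<y,\quad Q(x,\star_1)=\bar\nu_{N+1-x},\quad Q(\star_1,\star_2)=1,\quad Q(\star_2,y)=\bar\nu_y/\Gamma.
\]
The measure with mass $1$ at each point of $[N]$ and mass $\Gamma$ at $\star_1$ and at $\star_2$ is invariant. Let $\pi$ be its normalization, so that $\pi(\{\star_1,\star_2\})\leq6/N$. Scalar products and adjoints are taken in $L^2(\pi)$. For $s\in[0,1/4]$, set:
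\[
D=\Id-Q,\quad Q_s=\Id-sD,\quad D_s=DQ_s^{-1},\quad\ce_s(f,g)=\langle f,D_sg\rangle\quad\text{and}\quad P=Q_{1/4}^2.
\]
We write $\ce_s(f)$ for $\ce_s(f,f)$.

\begin{lemma}[Properties of the circle]\label{lem:circle}
\leavevmode
\begin{enumerate}[(i)]
\item\label{it:surv} For a Markov chain with matrix $P$, the probability that $t$ given consecutive states all belong to $[N]$ is at most $2^N(7/8)^{2t}$.
\item\label{it:sector} We have $\ce_s(f)\geq0$ and $|\ce_s(f,g)|\leq(4h+5)\sqrt{\ce_s(f)\,\ce_s(g)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain with matrix $Q_{1/4}$ cannot leave $[N]$ and come back in two steps. On the event in \ref{it:surv}, it thus stays in $[N]$ during $2(t-1)$ steps. Since $\sum_{y\in[N]}Q_{1/4}(x,y)2^{-y}\leq\frac78\,2^{-x}$ for $x\in[N]$, this has probability at most $2^{N-1}(7/8)^{2(t-1)}\leq2^N(7/8)^{2t}$.

We prove \ref{it:sector}, starting with $s=0$. For $f,g$ finitely supported on $\mathbb Z$, let:
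\[
\ce'(f,g)=\sum_{x\in\mathbb Z}f(x)\Big(g(x)-\sum_j\nu_j\,g(x+j)\Big).
\]
The associated Fourier multiplier is $(1-z)^{1-1/h}$, with $|z|=1$. Its argument is at most $(1-1/h)\pi/2$ in absolute value, so its modulus is at most $h$ times its real part. By the Parseval identity and the Cauchy--Schwarz inequality, $|\ce'(f,g)|\leq h\sqrt{\ce'(f)\ce'(g)}$.

Set $\ce=(N+2\Gamma)\ce_0$. It is unchanged when constants are added to its arguments, so we may assume $f(\star_1)=g(\star_1)=0$. Applying $\ce'$ to the restrictions to $[N]$, extended by zero, we have:
\begin{align*}
\ce(f,g)&=\ce'(f,g)+f(\star_2)\sum_{y\in[N]}\bar\nu_y\big(g(\star_2)-g(y)\big),\\
2\ce(f)&=B(f)+\Gamma f(\star_2)^2+\sum_{y\in[N]}\bar\nu_y\big(f(\star_2)-f(y)\big)^2,\\
2\ce'(f)&=B(f)+\sum_{y\in[N]}\bar\nu_yf(y)^2,
\end{align*}
where $B(f)=\sum_{x\in[N],\,y\in\Sigma}Q(x,y)(f(x)-f(y))^2$. Hence $\ce'(f)\leq2\ce(f)$, and the last term of the first line is at most $2\sqrt{\ce(f)\ce(g)}$ in absolute value. This gives $|\ce_0(f,g)|\leq(2h+2)\sqrt{\ce_0(f)\ce_0(g)}$.

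For general $s$, we have $\ce_s(Q_sf,Q_sg)=\ce_0(f,g)-s\langle Df,Dg\rangle$. As $Q$ is a contraction, $\|Df\|^2\leq2\ce_0(f)$. Therefore $\ce_s(Q_sf)\geq\ce_0(f)/2$ and $|\ce_s(Q_sf,Q_sg)|\leq(2h+5/2)\sqrt{\ce_0(f)\ce_0(g)}$. The result follows since $Q_s$ is invertible.
\end{proof}

\subsection{An inequality on the product space}

Endow $\Sigma^R$ with $\pi^{\otimes R}$, and denote by $\E_i$ the average over the $i$-th coordinate. The next proof runs a flow and its adjoint on two functions, as in the heat-flow method of Carbonaro and Dragi\v cevi\'c \cite{cd}.

\begin{lemma}[Two-function inequality]\label{lem:flow}
For $b_0\in(0,1)$, there exists $B_0$, depending only on $N$ and $b_0$, such that for all $R$ and all $F,G:\Sigma^R\to[b_0,1]$:
\[
\langle F,P^{\otimes R}G\rangle^p\geq\E\big[(FG)^p\big]-B_0\sum_{i=1}^R\E\big[|F-\E_iF|^3+|G-\E_iG|^3\big].
\]
\end{lemma}

\begin{proof}
Set $F_s=(Q_s^*)^{\otimes R}F$ and $G_s=Q_s^{\otimes R}G$, which take values in $[b_0,1]$, and $\Psi(s)=\E[(F_sG_s)^p]$. By Jensen's inequality, $\Psi(1/4)\leq\langle F,P^{\otimes R}G\rangle^p$. With $D_{s,i}$ the action of $D_s$ on the $i$-th coordinate, we have:
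\[
\Psi'(s)=-p\sum_i\E\big[F_s^{p-1}G_s^p\,D^*_{s,i}F_s+F_s^pG_s^{p-1}\,D_{s,i}G_s\big].
\]
In the $i$-th term, freeze the other coordinates, and write $F_s=\bar F(1+f)$ and $G_s=\bar G(1+g)$, where $\bar F=\E_iF_s$ and $\bar G=\E_iG_s$. We expand the powers to first order in $f$ and $g$. The terms of order zero vanish because $D_s\un=D_s^*\un=0$. The contribution to $\Psi'(s)$ is thus:
\[
p(\bar F\bar G)^p\Big((1-p)\big(\ce_s(f)+\ce_s(g)\big)-2p\,\ce_s(f,g)\Big)+O\big(\E_i[|f|^3+|g|^3]\big).
\]
The implicit constant depends only on $N$ and $b_0$, as $\Sigma$ is finite and $1+f$, $1+g$ take values in $[b_0,1/b_0]$. Since $1-p=(4h+5)p$, the main term is non-negative by Lemma~\ref{lem:circle}~\ref{it:sector}. Finally, the operators $Q_s^{\otimes R}$ and their adjoints commute with $\E_i$ and contract $L^3$. So $\E|F_s-\E_iF_s|^3\leq\E|F-\E_iF|^3$, and likewise for $G$. We conclude by integrating over $s\in[0,1/4]$.
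\end{proof}

\subsection{A hard problem on Markov chains}\label{sec:ug}

A \emph{unique game} with $R$ labels is a bipartite graph on $U\cup W$, without isolated vertices, with a permutation $\varpi_e$ of $[R]$ for each edge $e$. A labeling $l:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\varpi_e(l(w))=l(u)$. The value of the game is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture states that for each $\xi'\in(0,1/2)$ there exists $R$ such that it is NP-hard to distinguish games of value at least $1-\xi'$ from games of value at most $\xi'$.

We use two standard facts on product spaces; see \cite[Chapters~8 and~10]{odonnell} and \cite{wolff}. Let $\xi\in(0,1)$, let $\cn$ be the operator which resamples each coordinate independently with probability $\xi/8$, and set $\Inf_i(f)=\|f-\E_if\|_2^2$. There exists $q_0\in(2,3]$, independent of $R$, such that:
\begin{equation}\label{eq:hyper}
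\sum_i\Inf_i(\cn f)\leq\frac8\xi\,\|f\|_2^2\quad\text{and}\quad\|\cn f\|_{q_0}\leq\|f\|_2.
\end{equation}
Below, $M\eta$ denotes the operator $f\mapsto M(\eta f)$.

\begin{proposition}[Hiding the circle]\label{prop:gap}
Assume the Unique Games Conjecture, and fix $N\geq3$ and a rational $\xi\in(0,1)$. Given a finite probability space $V$, with expectation $\E$, and a Markov matrix $M$ preserving its measure, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[{\rm(Y)}] There exists $\eta:V\to\{0,1\}$ such that $\E[1-\eta]\leq6/N$ and $\E[(M\eta)^t\un]\leq2^N(7/8)^{2t}+t\xi$ for all $t\geq0$.
\item[{\rm(N)}] For all $F,G:V\to[0,1]$, we have $\langle F,MG\rangle^p\geq\E[(FG)^p]-\xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi'\leq\xi/4$ be chosen later, and consider a unique game. Endow $U$ and $W$ with the distributions of the endpoints of a uniform edge, and set $V=W\times\Sigma^R$. For $F$ defined on $V$, write $F_w=F(w,\cdot)$ and:
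\[
f_u(x)=\E_{e=(u,w)}\big[(\cn F_w)(x\circ\varpi_e)\big]\quad\text{and}\quad AF(u,\cdot)=F_u=\cn f_u,
\]
where $e$ is a uniform edge at $u$. The operator $A$ is Markov and preserves expectations. Hence $M=A^*P^{\otimes R}A$ is a Markov matrix preserving the measure of $V$. It is rational and computable in polynomial time.

Suppose that a labeling $l$ satisfies a fraction at least $1-\xi'$ of the edges, and let $\eta(w,x)$ be the indicator of $\{x_{l(w)}\in[N]\}$. Each step of the stationary $M$-chain uses two uniformly distributed edges and four applications of $\cn$. With probability at least $1-t\xi$, during $t$ steps all these edges are satisfied and the labeled coordinate is never resampled. Conditionally on this event, the labeled coordinate is a $P$-chain. So (Y) follows from Lemma~\ref{lem:circle}~\ref{it:surv}.

Suppose now that the value is at most $\xi'$. Choose $b_0$ with $(2b_0)^p\leq\xi/2$. Replacing $F$ and $G$ by $\max(F,b_0)$ and $\max(G,b_0)$ increases $\langle F,MG\rangle$ by at most $2b_0$. It is thus enough to prove (N), with error $\xi/2$, for functions with values in $[b_0,1]$.

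Label each $u$ by a coordinate maximizing $\Inf_i(f_u)$, and let $I_u$ be this maximum. Label each $w$ at random, giving $j$ a probability at least $(\xi/8)\Inf_j(\cn F_w)$, which is possible by \eqref{eq:hyper}. By convexity of the influences, the expected fraction of satisfied edges is at least $(\xi/8)\E_u[I_u]$. So $\E_u[I_u]\leq8\xi'/\xi$. Since $F_u-\E_iF_u=\cn(f_u-\E_if_u)$ is bounded by $1$, we deduce from \eqref{eq:hyper} and Jensen's inequality that:
\[
\E_u\sum_i\E|F_u-\E_iF_u|^3\leq\E_u\sum_i\Inf_i(f_u)^{q_0/2}\leq\frac8\xi\Big(\frac{8\xi'}\xi\Big)^{q_0/2-1}.
\]
The same bound holds for $G$. We choose $\xi'$ so that it is at most $\xi/(4B_0)$. Lemma~\ref{lem:flow} then gives:
\[
\langle F,MG\rangle^p\geq\E_u\big[\langle F_u,P^{\otimes R}G_u\rangle^p\big]\geq\E\big[(AF\cdot AG)^p\big]-\frac\xi2\geq\E\big[(FG)^p\big]-\frac\xi2.
\]
The last step uses that $(a,b)\mapsto(ab)^p$ is concave, as $p\leq1/2$.
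\end{proof}

\subsection{Kernels bounded from below}\label{sec:h1}

\begin{proof}[Proof of Theorem~\ref{th:hard}~\ref{it:h1}]
Let $N=\lfloor\log(1/\theta)/13\rfloor$, and let $\xi$ be small enough in terms of $\theta$. Given $(V,M)$ as in Proposition~\ref{prop:gap}, take $\Omega=V$, $c=6/N$ and:
\[
Kf=\tfrac54Mf+\theta\,\E[f].
\]

In case (Y), the function $g=g^\eps_\eta$ satisfies $g\leq2\theta+\frac54M(\eta g)$. Iterating this inequality $t=50N$ times gives, for $\theta$ small:
\[
\loss_{\eps,\star}(c)\leq\E[g]\leq(5/4)^t\big(8\theta+2^N(7/8)^{2t}+t\xi\big)\leq e^{-N}.
\]
We used $\theta\leq e^{-13N}$, $(5/4)^{50}\leq e^{11.2}$ and $2\,(245/256)^{50}\leq e^{-1.4}$.

In case (N), let $\eta$ be any strategy. Set $\eps_0=\theta^5/8$, $g=g^{\eps_0}_\eta$ and $\lambda=\eps_0+K(\eta g)$. By \eqref{eq:phi}, we have $(1-g)/g\leq1/\lambda$. The functions $F=\eps_0(1-g)/g$ and $G=\eta g$ thus take values in $[0,1]$, and $\frac54\langle F,MG\rangle\leq\langle F,\lambda\rangle\leq\eps_0$. From (N) we get:
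\[
1-\frac p5\geq\Big(\frac45\Big)^p\geq\E\big[\eta(1-g)\big]-\frac\xi{\eps_0}=1-C(\eta)-\loss_{\eps_0}(\eta)-\frac\xi{\eps_0}.
\]
Proposition~\ref{prop:closed}~\ref{it:c2} gives $\loss_{\eps_0}\leq\loss_0+\theta\leq\loss_\eps+\theta$. For $\theta$ small, we obtain $C(\eta)+\loss_\eps(\eta)\geq p/6$.

Take $\alpha=pN/72$, so that $\alpha c=p/12$. An approximation has $\ell\geq p/12$ in case (N), and $\ell\leq\beta(e^{-N}+\theta)<p/12$ in case (Y). This concludes the proof, as $pN$ is of order $\log(1/\theta)/\log\log(1/\theta)$.
\end{proof}

\begin{remark}[On the assumptions for closed populations]\label{rem:closed}
The same instances are still distinguished if the additive error allowed is $p/(24\beta)$, which is of order $1/\log N$. So, for $\eps=0$ and arbitrary kernels, even a factor $\alpha$ polynomial in $1/\theta$ is out of reach. Some assumption on the kernel is therefore needed in Theorem~\ref{th:algo}~\ref{it:rec} and~\ref{it:pos}.
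\end{remark}

\subsection{Symmetric kernels}

With a symmetric kernel, the direction of transmission has to come from the prevalence itself. We let the infection flow from a small endemic source to the bulk of the population, through layers along which it decays quickly.

\begin{proof}[Proof of Theorem~\ref{th:hard}~\ref{it:h2}]
Set:
\[
T=50N,\quad\sigma=\frac{9^{-T}}{100},\quad\mu_1=\frac{\sigma^{2T+2}}{T^2}\quad\text{and}\quad\theta_N=T\mu_1=\sqrt{\mu_1}\,\sigma^{T+1}.
\]
Let $N$ be the largest integer such that $\theta_N\geq\theta$; it is of order $\sqrt{\log(1/\theta)}$. Let $\xi$ be small enough in terms of $N$, and let $(V,M)$ be as in Proposition~\ref{prop:gap}.

\emph{The model.} The space $\Omega$ is made of layers $0,\dots,T+1$. Layer $0$, the source, is a single group of mass $\theta_N$. Layers $1,\dots,T$ are copies of $V$, each of total mass $\mu_1$. Layer $T+1$, the bulk, is a single group of mass $1-2\theta_N$. We write $g_t$ and $\eta_t$ for the restrictions to layer $t$, and $K_{t,s}$ for the block of $K$ describing the infection of layer $t$ by layer $s$. The diagonal blocks are $K_{0,0}=4$ and $K_{t,t}=32\sigma\,\Id$ for $t\geq1$. For $s,t\in[T]$, we set:
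\[
K_{t,0}=\sigma^t,\quad K_{t,s}=8\sigma^{t-s}M\ \text{ if }s<t,\quad K_{T+1,0}=\theta_N,\quad K_{T+1,s}=8\sqrt{\mu_1}\,\sigma^{T+1-s}\,\E.
\]
The other blocks are determined by the symmetry of $\kk$. In particular, $K_{s,t}=8\sigma^{t-s}M^*$ if $s<t$, and $K_{s,T+1}\leq8\sigma^{T+1-s}/\sqrt{\mu_1}$. In $L^2(\mu)$, a block between layers at distance $d\geq1$ has norm at most $8\sigma^d$. The off-diagonal part of $K$ thus has norm at most $32\sigma$, and $K$ is positive semi-definite.

\emph{Estimates on the loss.} For a strategy $\eta$ and $1\leq t\leq T+1$, define functions $u_t$ on $V$ by:
\[
u_t=\un+8\sum_{1\leq s<t}M(\eta_su_s).
\]
We have $1\leq u_t\leq9^{t-1}$. Set $\bar u=\E[u_{T+1}]$ and $g=g^0_\eta$. We claim that:
\begin{equation}\label{eq:two}
\loss_0(\eta)\leq4\theta_N\bar u,\quad\text{and}\quad\loss_0(\eta)\geq\theta_N\bar u/16\ \text{ if }C(\eta)\leq\theta_N/2.
\end{equation}

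For the upper bound, let $f_t=g_t/\sigma^t$ for $t\in[T]$, let $f_{T+1}=g_{T+1}/\theta_N$, and set $b=1+48\sigma\max_t\|f_t\|_\infty$. In the inequality $g\leq K(\eta g)$, the source, the diagonal block and the later layers together contribute at most $b$ to $f_t$. So $f_t\leq b+8\sum_{1\leq s<t}M(\eta_sf_s)$, with $M$ replaced by $\E$ for $t=T+1$. By induction, $f_t\leq bu_t$ for $t\in[T]$ and $f_{T+1}\leq b\bar u$. Hence $b\leq1+48\sigma9^Tb$, which gives $b\leq2$. We obtain $\loss_0(\eta)\leq2\theta_N+g_{T+1}\leq4\theta_N\bar u$.

For the lower bound, the condition on the cost gives $\eta_0\geq1/2$. The function equal to $1/2$ on the source and $0$ elsewhere is then a subsolution, so $\eta_0g_0\geq1/4$. We keep only the infections coming from earlier layers, and use that $\phi(s)\geq(1-\sigma)s$ for $s\leq\sigma$. Since $\sigma^tu_t\leq\sigma$, an induction gives $g_t\geq\frac14(1-\sigma)^t\sigma^tu_t$ for $t\in[T]$, and then $g_{T+1}\geq\frac14(1-\sigma)^{T+1}\theta_N\bar u\geq\theta_N\bar u/8$. The non-vaccinated part of the bulk has mass at least $1/2$, which proves \eqref{eq:two}.

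\emph{Case} (Y). Take $c=6\theta_N/N$. Use the strategy given by (Y) in each of the layers $1,\dots,T$, and vaccinate nobody else. Then $u_{T+1}=(\Id+8M\eta)^T\un$, and the binomial formula gives:
\[
\bar u\leq2^N(57/8)^T+9^TT\xi\leq7.25^T.
\]
By \eqref{eq:two}, we get $\loss_{0,\star}(c)+\theta\leq5\theta_N\,7.25^T$.

\emph{Case} (N). Let $\alpha=pN/240$ and $C(\eta)\leq\alpha c=p\theta_N/40$. The numbers $c_t=\E[1-\eta_t]$ satisfy $\sum_{t=1}^Tc_t\leq pT/40$. Since $u_{t+1}=u_t+8M(\eta_tu_t)$, the ratio $r_t=u_t/u_{t+1}$ is at most $1$, and $\langle1/u_{t+1},M(\eta_tu_t)\rangle\leq1/8$. We apply (N) to $F=1/u_{t+1}$ and $G=9^{-T}\eta_tu_t$. As $(\eta_tr_t)^p\geq r_t^p-(1-\eta_t)$, we get:
\[
\E[r_t^p]\leq8^{-p}+c_t+9^T\xi.
\]
Jensen's inequality and $8^p\leq2$ give $p\,\E[\log r_t]\leq-p\log8+2(c_t+9^T\xi)$. Summing over $t\in[T]$, we obtain:
\[
\log\bar u\geq\E[\log u_{T+1}]\geq T\Big(\log8-\frac1{20}-\frac{2\cdot9^T\xi}p\Big)\geq T\log7.5.
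\]
By \eqref{eq:two}, $\loss_0(\eta)\geq\theta_N\,7.5^T/16$. This exceeds $5\beta\theta_N\,7.25^T$ for $\theta$ small, so an approximation distinguishes the two cases. Finally, $\alpha$ is of order $\sqrt{\log(1/\theta)}/\log\log(1/\theta)$.
\end{proof}

\subsection{Summary of the results}

Table~\ref{tab} gathers the orders of magnitude of the factor on the cost. In the first two lines, the bounds agree up to the iterated logarithm. For symmetric kernels, the exponent of the logarithm lies between $1/2$ and $1$, and its value is left open.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Model & Achieved (Theorem~\ref{th:algo}) & Hard (Theorem~\ref{th:hard})\\
\midrule
Importation $\eps$, any kernel & $\log(1/\eps)$ & $\log(1/\eps)/\log\log(1/\eps)$\\
Closed, $\kk\geq\theta$ & $\log(1/\theta)$ & $\log(1/\theta)/\log\log(1/\theta)$\\
Closed, symmetric kernel & $\log(1/\theta)$ & $\sqrt{\log(1/\theta)}/\log\log(1/\theta)$\\
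\bottomrule
\end{tabular}
\medskip
\caption{The factor $\alpha$ for the SIS and SIR models, for fixed $\beta>1$.}
\label{tab}
\end{table}

\begin{thebibliography}{99}\small

\bibitem{agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6 (1954).

\bibitem{almeida} L. Almeida, R. Ducasse and E. Paparelli. Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256.

\bibitem{babay} A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas and A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.

\bibitem{bbcl} C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. \emph{SODA} (2014).

\bibitem{cd} A. Carbonaro and O. Dragi\v cevi\'c. Bounded holomorphic functional calculus for nonsymmetric Ornstein--Uhlenbeck operators. \emph{Ann. Sc. Norm. Super. Pisa} 19 (2019).

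\bibitem{cmm} M. Charikar, K. Makarychev and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. \emph{FOCS} (2007).

\bibitem{ddz-Re} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Effective reproduction number: convexity, invariance and cordons sanitaires. arXiv:2110.12693.

\bibitem{ddz-reg} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756.

\bibitem{ddz} J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal vaccination strategies for an heterogeneous SIS model. arXiv:2503.15960.

\bibitem{duijzer} L. Duijzer, W. van Jaarsveld, J. Wallinga and R. Dekker. Dose-optimal vaccine allocation over multiple populations. \emph{Prod. Oper. Manag.} 27 (2018).

\bibitem{dungey} N. Dungey. Subordinated discrete semigroups of operators. \emph{Trans. Amer. Math. Soc.} 363 (2011).

\bibitem{gavish} N. Gavish and G. Katriel. Optimal vaccination at high reproductive numbers: sharp transitions and counter-intuitive allocations. arXiv:2202.03909.

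\bibitem{gmr} V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. \emph{FOCS} (2008).

\bibitem{hkps} A. Hayrapetyan, D. Kempe, M. P\'al and Z. Svitkina. Unbalanced graph cuts. \emph{ESA} (2005).

\bibitem{khot} S. Khot. On the power of unique 2-prover 1-round games. \emph{STOC} (2002).

\bibitem{kkmo} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37 (2007).

\bibitem{kojaku} S. Kojaku, L. H\'ebert-Dufresne, E. Mones, S. Lehmann and Y.-Y. Ahn. The effectiveness of backward contact tracing in networks. \emph{Nature Physics} 17 (2021).

\bibitem{lee} E. Lee. Improved hardness for cut, interdiction, and firefighter problems. \emph{ICALP} (2017).

\bibitem{mai} V.-S. Mai, R. J. La and A. Battou. Optimal cybersecurity investments in large networks using SIS model: algorithm design. arXiv:2005.07257.

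\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean functions}. Cambridge University Press, 2014.

\bibitem{openai} OpenAI. The Unique Games Theorem. Preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{saha} S. Saha, A. Adiga, B. A. Prakash and A. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. arXiv:1501.06614.

\bibitem{sambaturu} P. Sambaturu, B. Adhikari, B. A. Prakash, S. Venkatramanan and A. Vullikanti. Designing effective and practical interventions to contain epidemics. \emph{AAMAS} (2020).

\bibitem{svensson} O. Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory Comput.} 9 (2013).

\bibitem{wolff} P. Wolff. Hypercontractivity of simple random variables. \emph{Studia Math.} 180 (2007).

\end{thebibliography}
\end{document}
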